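# Sharp moment conditions for the Voronowskaja property of iterated generalized Bernstein functions

Claude

*Autonomous unpublished manuscript*

Let $B_n$ be the generalized Bernstein operator of a lattice distribution of span 1 depending continuously on its mean, and let $D_{r,n}=I-(I-B_n)^r$. Gawronski and Stadtmüller found the limit of $n^r(D_{r,n}f-f)$ assuming a moment of order $2r+1$ and $2r-2$ continuous derivatives of each central moment up to order $2r$. Here only a moment of order $r+1$ is assumed (locally uniformly convergent, with a growth bound). On an interval where the variance is positive, the limit is shown to exist locally uniformly for all $f\in C_{2r}$ of admissible growth if and only if the variance belongs to $C_{2r-2}$ and, for $3\le\nu\le r$, the $\nu$-th central moment belongs to the little Zygmund class of order $2(r+1-\nu)$. Under the same conditions local inverse and saturation theorems are proved. For $r\ge2$ an example shows that the moment order $r+1$ cannot be lowered.

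## 0. Introduction and summary

Let $J$ be $\mathbf R$, $[0,\infty)$ or $[0,1]$, and let $\{p_{jn}(x)\}$ be the $n$-fold convolution of a lattice distribution with mean $x\in J$, variance $\sigma^2(x)$ and central moments $m_\nu(x)$. The *generalized Bernstein functions*

$$B_n(f;x):=\sum_j f\Big(\frac jn\Big)p_{jn}(x)\tag{0.1}$$

include the operators of Bernstein, Szász and Baskakov. Their order of approximation, $1/n$, can be raised without using further nodes by passing to

$$D_{r,n}:=\sum_{i=1}^r\binom ri(-1)^{i-1}B_n^i=I-(I-B_n)^r .\tag{0.2}$$

For Bernstein polynomials this goes back to MICCHELLI [15] and FELBECKER [7]. In the general case GAWRONSKI and STADTMÜLLER [8, Theorem 1] proved that

$$\lim_{n\to\infty}n^r\big(D_{r,n}(f;x)-f(x)\big)=(-1)^{r-1}B^r(f;x),\qquad Bf:=\tfrac12\sigma^2f'',\tag{0.3}$$

locally uniformly on $J$. Apart from growth restrictions they require $f\in C_{2r}(J)$, a moment of order at least $2r+1$, and $m_2,\dots,m_{2r}\in C_{2r-2}(J)$.

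Our aim is to find out what (0.3) really requires. We assume continuity of the weights, span 1, and a locally uniformly convergent moment of order $k\ge r+1$ which, like $f$, is $O(|x|^k)$ (see Section 1). There are three topics.

(i) The validity of (0.3) under weaker hypotheses (Section 2),

(ii) the functions having a given order of approximation (Section 3),

(iii) the necessity of the hypotheses (Section 4).

(i) We prove (0.3) on every relatively open interval $U\subseteq J$ on which

$$\sigma^2\in C_{2r-2}(U),\qquad m_\nu\in\lambda_{2(r+1-\nu)}(U)\quad(3\le\nu\le r),\tag{H$_r$}$$

where $\lambda_s$ is the little Zygmund class, which contains $C_s$ for integers $s$ (Theorem 1). Thus each successive moment needs two derivatives fewer, and no smoothness is asked of the moments beyond order $r$. At a single point a Taylor expansion of $f$ suffices. Recent expansions of $B_nf$ itself [20] concern exponential families, whose moments all exist and are analytic. In statistics $(I-B_n)^rf$ appears as the bias left by the iterated bootstrap [10]. It has been estimated in the binomial model [11], and in other models by smooth couplings or Gaussian approximation (see [12] and its references).

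(ii) For Bernstein polynomials, direct, inverse and saturation theorems for (0.2) are due to GONSKA and ZHOU [9]; see also [1], [6], and [14] for other combinations of operators of exponential type. In those settings the weights are smooth, whereas ours are merely continuous. If (H$_r$) holds and $\sigma^2>0$ on $U$, we characterize the continuous $f$ with local order $n^{-\alpha}$, $0<\alpha\le r$. We also show that $n^r(D_{r,n}f-f)$ converges locally uniformly exactly when $f\in C_{2r}(U)$ (Theorem 2). Unlike the global results of [9], this does not cover the zeros of $\sigma^2$.

(iii) Our main result is that, if $\sigma^2>0$ on $U$ and $r\ge 2$, condition (H$_r$) is also *necessary*. It already follows from the locally uniform convergence of $n^r(D_{r,n}f-f)$ for $f=x^2,\dots,x^r$ (Theorem 4). On such intervals we also determine which distributions give the order $n^{-\beta}$, $1<\beta<r$ (Theorem 3). Finally, for $r\ge2$, moments of all orders below $r+1$ do not suffice, even if $m_2,\dots,m_r$ are constant (Theorem 5). We know of no earlier necessary conditions of this kind.

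The induction on $r$ in Section 2 follows the scheme of [7], [8], and the tail estimate in Lemma 1 is of the type of Baum and Katz [3]. For the converse statements we combine a local limit theorem with local polynomial approximation in the manner of Campanato [4], the scaling argument used by Simon [18] for Schauder estimates, and the parabola technique of saturation theory [2], [13].

## 1. Auxiliary results

We fix $r\in\mathbf N$ and a real number $k\ge r+1$, and put $w(x):=(1+|x|)^k$. The probabilities $p_{j1}(x)$, $j\in\mathbf Z$, $x\in J$, satisfy

$$p_{j1}\in C(J),\qquad p_{j1}=0\ \text{ for } j\notin J,\qquad \sum_j jp_{j1}(x)=x,\tag{1.1}$$

and have maximal span 1 whenever $\sigma^2(x)>0$. Except in Theorem 5 we also assume:

$$\sum_j|j-x|^kp_{j1}(x)\ \text{ converges uniformly on compact subsets of } J\text{ and is at most } Cw(x).\tag{M$_k$}$$

(In [8] the growth bound is stated for the moments up to order $2r$. The proof there iterates $B_n$ on functions of order $|x|^k$, and so uses it for the $k$-th moment too.)

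Let $Y$ take the value $j-x$ with probability $p_{j1}(x)$. Let $\varphi_x$ be its characteristic function and $V$ the mean of $n$ independent copies of $Y$, so that $B_n(f;x)=Ef(x+V)$. Denote by $\mathcal F$ the class of functions on $J$ with $|f|\le Cw$. By (M$_k$) we have $B_nw\le Cw$ uniformly in $n$, and $B_n$ maps $\mathcal F$ into $\mathcal F\cap C(J)$. The cumulants $\kappa_2=\sigma^2,\kappa_3,\dots,\kappa_{r+1}$ of $Y$ are continuous, and $\kappa_\nu(x)=O((1+|x|)^\nu)$.

We write

$$A_n:=B_n-I,\quad h:=n^{-1/2},\quad e_\nu(x):=x^\nu,\quad W_x(y):=1+\sqrt n\,\min(|y-x|,1),$$

so that $D_{r,n}-I=(-1)^{r-1}A_n^r$. The letter $U$ denotes an interval which is open relative to $J$. *A limit or order relation "on $U$" is always meant uniformly on compact subsets of $U$.* Further, $\mathcal D$ is the class of compactly supported $C_\infty$ functions on $\mathbf R$, $K$ is a compact subinterval of $J$, and $\chi\in\mathcal D$ equals 1 on $K+[-1,1]$.

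For $s>0$ let $\Lambda_s(U)$, respectively $\lambda_s(U)$, consist of the $g\in C(U)$ whose modulus of smoothness of order $[s]+1$ is $O(t^s)$, respectively $o(t^s)$, on each compact subinterval of $U$. We put $\lambda_0(U):=C(U)$. These classes are algebras, and for integers $m\ge0$

$$C_m\subset\lambda_m,\qquad \Lambda_s\subset C_m\ \ (m<s),\qquad \Lambda_s\subset\lambda_{s'}\ \ (0\le s'<s)$$

(see [5], [19]). Let $\mathcal E(x,t)$ be the error of best uniform approximation of $g$ on $J\cap[x-t,x+t]$ by polynomials of degree at most $[s]$. By Whitney's theorem [5], $g\in\Lambda_s(U)$ is equivalent to $\mathcal E(x,t)=O(t^s)$ on $U$, and similarly for $\lambda_s$ and $o$. Since $\kappa_\nu-m_\nu$ is a polynomial in the moments of lower order, and also in the cumulants of lower order, (H$_r$) may equally be stated for the $\kappa_\nu$.

**Lemma 1.** *Let $i\in\mathbf N$ and $\delta>0$.*

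(i) *Uniformly for $x\in K$ and $|f|\le w$,*
$$|B_n^i(f;x)|\le\sup_{|y-x|\le\delta}|f(y)|+o(n^{-r}).$$

(ii) *If $0\le\gamma\le2r$, then $B_nW_x^\gamma\le CW_x^\gamma$ at all points of $J$, with $C$ independent of $n$ and of $x\in K$.*

Proof. Write $Y=Y'+Y''$, where $Y'$ and $Y''$ are $Y1_{\{|Y|\le n\}}$ and $Y1_{\{|Y|>n\}}$ centred at their expectations, and correspondingly $V=V'+V''$. By Rosenthal's inequality [17], the mean $\bar\eta$ of $n$ independent copies of a centred variable $\eta$ satisfies

$$E|\bar\eta|^q\le C_q\big\{n^{1-q}E|\eta|^q+(E\eta^2/n)^{q/2}\big\},\qquad q\ge2.$$

The following estimates are uniform for $x$ in a compact set. For $q=r+1$ and $q=k$ we have $E|Y''|^q=o(1)$ and $EY''^2=o(n^{2-q})$. Hence
$$E|V''|^q=o(n^{1-q})+o(n^{q(1-q)/2})=o(n^{-r}).$$
Moreover $E|Y'|^{2r}=O(n^{r-1})$ and, on separating $|Y|\le\sqrt n$ from $|Y|>\sqrt n$, $E|Y'|^{2k}=o(n^{2k-r-1})$. Thus $E|V'|^{2r}=O(n^{-r})$ and $E|V'|^{2k}=o(n^{-r})$.

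If $|V|>\delta$, then $w(x+V)\le C(|V'|^{2k}+|V''|^k)$. In any case $\min(|V|,1)^{2r}\le C(|V'|^{2r}+|V''|^{r+1})$. Therefore

$$\sum_{|j/n-x|>\delta}w\Big(\frac jn\Big)p_{jn}(x)=o(n^{-r}),\qquad E\min(|V|,1)^{2r}=O(n^{-r}).\tag{1.2}$$

The first relation gives (i) for $i=1$. For general $i$, apply this case $i$ times with $\delta/i$, using $B_nw\le Cw$.

As for (ii), at points $y$ with $|y-x|\ge1$ the function $W_x$ attains its maximum, and there is nothing to prove. At the other points we use $W_x(y+V)\le W_x(y)+\sqrt n\min(|V|,1)$, the second relation in (1.2) at $y$, and Jensen's inequality. ∎

Part (i) will often be used as follows. If $|f_n|\le Cw$ and $f_n=O(n^{-\alpha})$ or $o(n^{-\alpha})$ on $U$, where $0\le\alpha\le r$, then $A_nf_n$ has the same property. In particular, changing $f\in\mathcal F$ outside $U$ changes $A_n^\ell f$ by $o(n^{-r})$ on $U$. Applying (i) to $g-g(x)$ we also get

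$$A_n^\ell g=o(1)\ \text{ on }U,\qquad g\in\mathcal F\cap C(U),\ \ell\ge1.\tag{1.3}$$

**Lemma 2.** *Let $1\le\ell\le r$.*

(i) *There are linear differential operators $L_1=B,L_2,\dots,L_r$, the coefficients of $L_s$ being polynomials in $\kappa_2,\dots,\kappa_{s+1}$, such that for $\psi\in\mathcal D$*
$$A_n^\ell\psi=\sum_{s=1}^rn^{-s}A_n^{\ell-1}L_s\psi+o(n^{-r})\quad\text{on }J.\tag{1.4}$$

(ii) *For $2\le\nu\le r$ there are $q_{\nu s}\in\mathcal F$, polynomials in $x,\kappa_2,\dots,\kappa_{s+1}$, such that*
$$A_ne_\nu=\sum_{s=1}^{\nu-2}n^{-s}q_{\nu s}+n^{1-\nu}\kappa_\nu.\tag{1.5}$$

(iii) *Let $K\subset U$ and $f\in\mathcal F\cap C_{2\ell}(U)$, and let $T_x$ be the Taylor polynomial of $f$ at $x$ of degree $2\ell$. Then, uniformly for $x\in K$,*
$$A_n^\ell(f;x)=A_n^\ell(\chi T_x;x)+o(n^{-\ell}).\tag{1.6}$$
*At a single point $x$ it suffices that $f\in\mathcal F$ and $f(y)=T_x(y)+o(|y-x|^{2\ell})$ for some polynomial $T_x$. If $f^{(2\ell-1)}$ is only locally Lipschitz on $U$, then (1.6) holds with $O$ in place of $o$ and $T_x$ of degree $2\ell-1$.*

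Proof. (i) By uniform integrability, uniformly for $x\in K$ and $|\xi|\le n^{1/4}$,

$$n\log\varphi_x\Big(\frac\xi n\Big)=\sum_{s=1}^r\frac{\kappa_{s+1}(x)(i\xi)^{s+1}}{(s+1)!\,n^s}+o(n^{-r})|\xi|^{r+1},$$

and the right side is bounded. Exponentiating and collecting powers of $1/n$, we obtain for a fixed $N$

$$\varphi_x\Big(\frac\xi n\Big)^n=1+\sum_{s=1}^rn^{-s}Q_s(x,i\xi)+o(n^{-r})(1+|\xi|)^N .$$

Here $Q_s$ is a polynomial in $i\xi,\kappa_2,\dots,\kappa_{s+1}$, and $Q_1=\sigma^2(i\xi)^2/2$. After increasing $N$ this holds for $|\xi|>n^{1/4}$ as well, because $|\varphi_x|\le1$.

Write $\psi(y)=\int\hat\psi(\xi)e^{i\xi y}d\xi$. Then $B_n(\psi;x)=\int\hat\psi(\xi)e^{i\xi x}\varphi_x(\xi/n)^nd\xi$, and the rapid decay of $\hat\psi$ gives (1.4) for $\ell=1$ with $L_s=Q_s(x,d/dx)$. The remainder is uniformly bounded on $J$, so Lemma 1 (i) yields the general case.

(ii) The variable $x+V$ has mean $x$ and cumulants $n^{1-\mu}\kappa_\mu$, $\mu\ge2$. Its $\nu$-th moment is the sum, over the partitions of $\{1,\dots,\nu\}$, of the products of the cumulants belonging to the block sizes. A partition with $\nu-s$ blocks carries the factor $n^{-s}$, has blocks of size at most $s+1$, and contributes $O((1+|x|)^\nu)$. This proves (1.5).

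(iii) Given $\varepsilon>0$ there is $\delta\in(0,1]$ such that

$$|f-\chi T_x|(y)\le\varepsilon n^{-\ell}W_x(y)^{2\ell}+Cw(y)1_{\{|y-x|>\delta\}}.$$

In the Lipschitz case this holds for some fixed $\varepsilon$. Now apply Lemma 1, noting that $W_x(x)=1$. ∎

The functions $\chi T_x$ are combinations of the fixed functions $\chi e_\nu\in\mathcal D$ with bounded coefficients. Hence (1.6) transfers limit relations from $\mathcal D$ to $f$. In particular

$$nA_nf\to Bf\ \text{ on }U,\qquad f\in\mathcal F\cap C_2(U).\tag{1.7}$$

The next lemma takes the place of the estimates for derivatives of $B_nf$ which are not available here.

**Lemma 3.** *Suppose that $\sigma^2>0$ on $U$. Let $n\to\infty$ along a subsequence, let $x_n\to x_0\in U$, and let $|v_n|\le CW_{x_n}^\gamma$ on $J$ with $0\le\gamma<2r$. Put $\tilde v_n(z):=v_n(x_n+hz)$, and let $G$ be convolution with the normal density $\phi$ of mean $0$ and variance $\sigma^2(x_0)$.*

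(i) *A subsequence of $(B_nv_n)^\sim$ converges locally uniformly on $\mathbf R$ to a continuous function.*

(ii) *If $\tilde v_n$ converges locally uniformly to a continuous $v$, then $(B_nv_n)^\sim\to Gv$ locally uniformly.*

Proof. For $y$ near $x_0$ and $|t|\le\pi$ we have $|\varphi_y(t)|\le e^{-ct^2}$ with $c>0$. For small $t$ this follows from the uniform second order expansion, and otherwise from continuity and the span condition. Fourier inversion and dominated convergence, as in the local limit theorem [16, Ch. VII], then give

$$p_{jn}(x_n+hz)=h\big(\phi(z_j-z)+o(1)\big),\qquad z_j:=(j/n-x_n)/h,$$

uniformly in $j$ and in bounded $z$. The points $z_j$ have spacing $h$.

By Lemma 1 (ii), the terms with $|z_j|>R$ contribute $O(R^{\gamma-2r})$ to $B_n(v_n;x_n+hz)$ when $n\ge R^2$ and $z$ is bounded. Since also $|\tilde v_n(z)|\le C(1+|z|)^\gamma$, we obtain, locally uniformly in $z$,

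$$(B_nv_n)^\sim(z)=h\sum_{j/n\in J}\tilde v_n(z_j)\phi(z_j-z)+o(1).$$

The sums on the right and their derivatives are locally bounded, uniformly in $n$. This gives (i) by the Arzelà–Ascoli theorem. In case (ii) they converge, as Riemann sums, to $Gv$. ∎

**Lemma 4.** *Let $g\in C(J)$ be bounded, $d:=[s]<\gamma$, $x\in K$, and*
$$\Omega:=h^\gamma\|g\|_\infty+\sup_{h\le t\le2}(h/t)^\gamma\mathcal E(x,t).$$
*There is a polynomial $P$ of degree at most $d$, with coefficients bounded by $C\Omega h^{-\gamma}$, such that $|g-\chi P|\le C\Omega W_x^\gamma$ on $J$. The constant does not depend on $g$, $x$, $n$.*

Proof. Let $t_i:=2^ih$, let $P_i$ be the best approximation belonging to $\mathcal E(x,t_i)$, and put $P:=P_0$. For $y\in J$ with $|y-x|\le1$ take the least $m\ge0$ with $|y-x|\le t_m$. Then $t_m\le 2$ and $2^m\le2W_x(y)$.

For $i<m$ we have $|P_{i+1}-P_i|\le2\mathcal E(x,t_{i+1})$ on a subinterval of $[x-t_i,x+t_i]$ of length at least $t_i$. Hence $|P_{i+1}-P_i|(y)\le C2^{(m-i)d}\mathcal E(x,t_{i+1})$. Summing, we get

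$$|g-P|(y)\le C\Omega\sum_{i=0}^m2^{i\gamma+(m-i)d}\le C\Omega W_x(y)^\gamma .$$

In particular $|P|\le C\Omega h^{-\gamma}$ on $J\cap[x-1,x+1]$, which bounds the coefficients. For $|y-x|>1$ the assertion follows from this bound and $W_x(y)\ge1/h$. ∎

For $1\le\ell\le r$ and $0<\beta\le\ell$ we say that $\mathrm R(\ell,\beta)$ holds if $A_n^\ell\psi=O(n^{-\beta})$ on $U$ for every $\psi\in\mathcal D$. The following lemma is our main tool. It makes no explicit assumption on the smoothness of the moments.

**Lemma 5.** *Suppose that $\mathrm R(\ell,\beta)$ holds, $0<\alpha<\beta$, and $g\in\mathcal F\cap C(U)$.*

(i) *If $g\in\Lambda_{2\alpha}(U)$, then $A_n^\ell g=O(n^{-\alpha})$ on $U$. If $g\in\lambda_{2\alpha}(U)$, then $A_n^\ell g=o(n^{-\alpha})$ on $U$.*

(ii) *If $\sigma^2>0$ on $U$, both implications can be reversed.*

Proof. Fix $K\subset U$. By Lemma 1 (i) we may multiply $g$ by a cut-off function which is supported in $U$ and equals 1 near $K$. So let $g$ be bounded and continuous on $J$. Put $s:=2\alpha$, $d:=[s]$, and choose $\gamma$ with

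$$s<\gamma<\min(d+1,2\beta).$$

For $x\in K$ take $\Omega$ and $P$ from Lemma 4. By $\mathrm R(\ell,\beta)$,

$$A_n^\ell(\chi P)=O(\Omega h^{2\beta-\gamma})\quad\text{uniformly in a neighbourhood of }K.\tag{1.8}$$

(i) Lemmas 4 and 1 (ii) give $|A_n^\ell(g-\chi P;x)|\le C\Omega$. With (1.8) this yields $|A_n^\ell(g;x)|\le C\Omega$. Since $\gamma>s$, we have $\Omega=O(h^s)$, respectively $o(h^s)$, uniformly for $x\in K$.

(ii) Put

$$\mathcal E(t):=\sup_{x\in K}\mathcal E(x,t),\qquad a_n:=n^\alpha\mathcal E(n^{-1/2}),\qquad N_n:=1+\max_{m\le n}a_m.$$

As $\mathcal E(t)$ is increasing, it suffices to show that $a_n=O(1)$, respectively $a_n=o(1)$. Monotonicity also gives $\mathcal E(t)\le CN_nt^s$ for $h\le t\le2$. Hence $\Omega\le CN_nh^s$ for all $x\in K$.

Suppose that the assertion is false. In the $O$-case there is a subsequence with $a_n=N_n-1\to\infty$. In the $o$-case, which we treat after the $O$-case, $N_n$ is bounded and $a_n$ stays away from 0 along a subsequence. In both cases, along the subsequence and for some $c>0$,

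$$a_n\ge2cN_n,\qquad A_n^\ell g=o(N_nh^s)\quad\text{uniformly near }K.$$

Choose $x_n\in K$ with $\mathcal E(x_n,h)\ge\mathcal E(h)/2$. We may assume $x_n\to x_0$. Let $P_n$ be the polynomial of Lemma 4 at $x_n$, and put

$$v_n:=\frac{g-\chi P_n}{N_nh^s}.$$

Then $|v_n|\le CW_{x_n}^\gamma$, and by (1.8) $A_n^\ell v_n\to0$ uniformly near $K$. Moreover, for large $n$,

$$\max_{|z|\le1}|\tilde v_n(z)-Q(z)|\ge c\quad\text{for every polynomial }Q\text{ of degree at most }d.\tag{1.9}$$

Expanding $(I-B_n)^\ell$ we can write $v_n=(-1)^\ell A_n^\ell v_n+B_nu_n$, where $|u_n|\le CW_{x_n}^\gamma$ by Lemma 1 (ii). By Lemma 3 (i), a subsequence of $\tilde v_n$ converges locally uniformly to a continuous $v$ with $|v(z)|\le C(1+|z|)^\gamma$. Repeated use of Lemma 3 (ii) shows that $(G-I)^\ell v=0$. In the sense of tempered distributions this reads

$$\big(e^{-\sigma^2(x_0)\xi^2/2}-1\big)^\ell\,\hat v=0 .$$

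Hence $\hat v$ is supported at the origin, and $v$ is a polynomial. Its degree is at most $\gamma<d+1$, which contradicts (1.9). ∎

The borderline order $\alpha=\ell$ is handled by a maximum principle.

**Lemma 6.** *Suppose that $\sigma^2>0$ on $U$. Let $v_n$ be continuous on $U$, $|v_n|\le Cn^{r-1}w$ on $J$, and $v_n\to v$ on $U$.*

(i) *If $nA_nv_n\to u$ on $U$, then $v\in C_2(U)$ and $Bv=u$.*

(ii) *If $nA_nv_n=O(1)$ on $U$, then $v'$ exists and is locally Lipschitz.*

Proof. Let $U'$ be an open interval with compact closure in $U$. Let $u$ be continuous, $nA_nv_n\ge u-o(1)$ uniformly on $U'$, and $F''=2u/\sigma^2$. We claim that $v-F$ is convex on $U'$.

Otherwise $v-F$ exceeds one of its chords, and so there is a quadratic $Q$ with $Q''<0$ such that $v-F-Q$ has a local maximum at some $y_0\in U'$. Let $\Psi(y):=F(y)+Q(y)+(y-y_0)^4$, cut off away from $y_0$. Then $v-\Psi$ has a strict local maximum at $y_0$. Hence $v_n-\Psi$ attains its maximum over a fixed neighbourhood of $y_0$ at points $y_n\to y_0$. By (1.2),

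$$nA_n(v_n-\Psi;y_n)\le n\cdot n^{r-1}o(n^{-r})=o(1).$$

With (1.7) we get $u(y_0)\le B(\Psi;y_0)=u(y_0)+\sigma^2(y_0)Q''/2$, a contradiction.

In case (i) the limit $u$ is continuous, and the claim applied to $\pm v_n$ shows that $v-F$ is affine. In case (ii) take for $u$ a large negative constant. Then $v-F$ and $-v-F$ are convex, so the distribution $v''$ is a bounded function on $U'$. ∎

## 2. Iterated generalized Bernstein functions

We turn to topic (i). The variance may vanish in this section, and $U$ may contain endpoints of $J$. Condition (H$_1$) is empty, and (H$_r$) implies (H$_{r-1}$).

**Theorem 1.** *Suppose that (M$_k$) holds for some $k\ge r+1$ and that (H$_r$) holds on $U$. Let $f\in\mathcal F$.*

(i) *If $f\in C_{2r}(U)$, then*
$$\lim_{n\to\infty}n^r\big(D_{r,n}(f;x)-f(x)\big)=(-1)^{r-1}B^r(f;x)$$
*uniformly on compact subsets of $U$.*

(ii) *If $x\in U$ and $f(y)=T(y)+o(|y-x|^{2r})$ as $y\to x$, with a polynomial $T$, then the limit exists at $x$ and equals $(-1)^{r-1}B^r(T;x)$.*

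Proof. By (H$_r$), $B^r$ is a differential operator of order at most $2r$ with continuous coefficients on $U$. In view of Lemma 2 (iii) it therefore suffices to show that $n^rA_n^r\psi\to B^r\psi$ on $U$ for $\psi\in\mathcal D$.

For $r=1$ this is (1.7). Let $r\ge2$ and assume the theorem for $r-1$. Then $\mathrm R(r-1,r-1)$ holds. By (1.4),

$$n^rA_n^r\psi=n^{r-1}A_n^{r-1}B\psi+\sum_{s=2}^rn^{r-s}A_n^{r-1}L_s\psi+o(1).$$

Since $B\psi\in C_{2r-2}(U)$, the first term tends to $B^r\psi$ on $U$. For $2\le s\le r$ the cumulants $\kappa_2,\dots,\kappa_{s+1}$ belong to $\lambda_{2(r-s)}(U)$, and hence so does $L_s\psi$. The terms of the sum thus tend to 0 on $U$, by Lemma 5 (i) for $s<r$ and by (1.3) for $s=r$. ∎

Remark. The hypotheses of [8, Theorem 1], with the growth condition read as in Section 1, imply those of part (i) with $U=J$. For $r=2$, for instance, we need a third moment and $\sigma^2\in C_2$, in place of a fifth moment and $m_2,m_3,m_4\in C_2$.

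## 3. Inverse and saturation theorems

Concerning topic (ii), we now show that the order of approximation determines the smoothness of $f$. In particular the class $C_{2r}(U)$ in Theorem 1 (i) cannot be enlarged where the variance is positive.

**Theorem 2.** *Suppose that (M$_k$) holds for some $k\ge r+1$, and that (H$_r$) holds and $\sigma^2>0$ on $U$. Let $f\in\mathcal F\cap C(U)$.*

(i) *For $0<\alpha<r$ we have $D_{r,n}f-f=O(n^{-\alpha})$ on $U$ if and only if $f\in\Lambda_{2\alpha}(U)$. The same holds with $o$ and $\lambda_{2\alpha}(U)$.*

(ii) *$D_{r,n}f-f=O(n^{-r})$ on $U$ if and only if $f^{(2r-1)}$ exists and is locally Lipschitz on $U$.*

(iii) *$n^r(D_{r,n}f-f)$ converges on $U$ if and only if $f\in C_{2r}(U)$.*

Proof. Theorem 1 gives $\mathrm R(r,r)$, so (i) follows from Lemma 5. The sufficiency in (ii) and (iii) follows from Theorem 1 and Lemma 2 (iii).

Conversely, let $n^rA_n^rf$ be bounded on $U$. By (i), $f\in\Lambda_{2r-1}(U)\subset C_{2r-2}(U)$. Theorem 1 for the order $r-1$ (trivially if $r=1$) shows that

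$$v_n:=n^{r-1}A_n^{r-1}f\to B^{r-1}f\quad\text{on }U.$$

Since $nA_nv_n=n^rA_n^rf$, Lemma 6 applies. Thus $B^{r-1}f$ has a locally Lipschitz derivative in case (ii), and belongs to $C_2(U)$ in case (iii). Now use

$$(B^{i-1}f)''=\frac2{\sigma^2}B^if,\qquad i=r-1,\dots,1.$$

As $1/\sigma^2\in C_{2r-2}(U)$, each step gains two derivatives, and the assertions follow. ∎

## 4. Necessity of the moment conditions

It remains to deal with topic (iii). We first describe the orders below $n^{-r}$ by means of the conditions

$$m_\nu\in\Lambda_{2(\beta+1-\nu)}(U)\qquad(2\le\nu<\beta+1).\tag{Z$_\beta$}$$

They are empty for $\beta\le1$, become stronger as $\beta$ increases, and may again be stated for the cumulants.

**Theorem 3.** *Suppose that (M$_k$) holds for some $k\ge r+1$, that $\sigma^2>0$ on $U$, and that $1<\beta<r$. The following are equivalent.*

(a) *$D_{r,n}f-f=O(n^{-\beta})$ on $U$ for all $f\in\mathcal F\cap C_{2r}(U)$.*

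(b) *This holds for $f=e_\nu$, $2\le\nu<\beta+1$.*

(c) *Condition (Z$_\beta$) holds.*

Proof. We first show, by induction on $\ell$, that

$$(\mathrm Z_b)\ \text{ implies }\ \mathrm R(\ell,b)\qquad\text{for }0<b<\ell\le r.\tag{4.1}$$

For $b\le1$, and in particular for $\ell=1$, this is clear from (1.4). If $b>1$, choose $b'$ with $b-1<b'<\min(b,\ell-1)$. Then $\mathrm R(\ell-1,b')$ holds by the induction hypothesis. For $\psi\in\mathcal D$ and $s<b$ we have $L_s\psi\in\Lambda_{2(b-s)}(U)$, so $A_n^{\ell-1}L_s\psi=O(n^{s-b})$ on $U$ by Lemma 5 (i). The terms of (1.4) with $s\ge b$ are trivially $O(n^{-b})$. This proves (4.1).

By (4.1) and (1.6), (c) implies (a), and (a) contains (b). Assume (b). Since (Z$_1$) is empty, it is enough to show that (Z$_{b_0}$) with $1\le b_0<\beta$ implies (Z$_b$) for $b:=\min(b_0+\frac12,\beta)$.

Choose $b'$ with $b-1<b'<\min(b_0,r-1)$. Then $\mathrm R(r-1,b')$ holds by (4.1). From (1.5),

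$$n^{1-\nu}A_n^{r-1}\kappa_\nu=A_n^re_\nu-\sum_{s=1}^{\nu-2}n^{-s}A_n^{r-1}q_{\nu s}.\tag{4.2}$$

Let $2\le\nu<b+1$, and suppose that $\kappa_\mu\in\Lambda_{2(b+1-\mu)}(U)$ is known for $2\le\mu<\nu$. Then $q_{\nu s}\in\Lambda_{2(b-s)}(U)$ for $s\le\nu-2$. By (b) and Lemma 5 (i), the right side of (4.2) is $O(n^{-b})$ on $U$. Hence

$$A_n^{r-1}\kappa_\nu=O(n^{-(b+1-\nu)})\quad\text{on }U,\qquad 0<b+1-\nu<b'.$$

Lemma 5 (ii) gives $\kappa_\nu\in\Lambda_{2(b+1-\nu)}(U)$. Induction on $\nu$ yields (Z$_b$). ∎

We can now prove the main result.

**Theorem 4.** *Suppose that $r\ge2$, that (M$_k$) holds for some $k\ge r+1$, and that $\sigma^2>0$ on $U$. The following are equivalent.*

(a) *$n^r(D_{r,n}f-f)$ converges uniformly on compact subsets of $U$ for all $f\in\mathcal F\cap C_{2r}(U)$.*

(b) *This holds for $f=e_2,\dots,e_r$.*

(c) *$\sigma^2\in C_{2r-2}(U)$, and $m_\nu\in\lambda_{2(r+1-\nu)}(U)$ for $3\le\nu\le r$.*

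*In this case the limit is $(-1)^{r-1}B^rf$.*

Proof. In view of Theorem 1 we only have to derive (c) from (b). Theorem 3 with $\beta=r-\frac12$ gives

$$\kappa_\nu\in\Lambda_{2(r-\nu)+1}(U),\qquad2\le\nu\le r.\tag{4.3}$$

Consequently (H$_{r-1}$) holds, and Theorems 1 and 2 are available for all orders below $r$. Since $n^rA_n^re_2=n^{r-1}A_n^{r-1}\sigma^2$ converges on $U$, Theorem 2 (iii) shows that $\sigma^2\in C_{2r-2}(U)$.

Let $3\le\nu\le r$, and suppose that $\kappa_\mu\in\lambda_{2(r+1-\mu)}(U)$ for $3\le\mu<\nu$. Multiply (4.2) by $n^r$. The first term on the right converges on $U$ by (b). The term with $s=1$ converges by Theorem 1, because $q_{\nu1}\in C_{2r-2}(U)$. The terms with $s\ge2$ tend to 0 by Lemma 5 (i), because $q_{\nu s}\in\lambda_{2(r-s)}(U)$. Hence, for some function $u$,

$$n^{r+1-\nu}A_n^{r-1}\kappa_\nu\to u\quad\text{on }U.$$

The left side equals $nA_nv_n$ with $v_n:=n^{r-\nu}A_n^{r-2}\kappa_\nu$. By (4.3) we have $\kappa_\nu\in\lambda_{2(r-\nu)}(U)$, where $0\le r-\nu<r-2$. Therefore $v_n\to0$ on $U$, by $\mathrm R(r-2,r-2)$ and Lemma 5 (i), or by (1.3) if $\nu=r$. Lemma 6 (i) now forces $u=0$.

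Thus $A_n^{r-1}\kappa_\nu=o(n^{-(r+1-\nu)})$ on $U$, with $0<r+1-\nu<r-1$. By $\mathrm R(r-1,r-1)$ and Lemma 5 (ii) we get $\kappa_\nu\in\lambda_{2(r+1-\nu)}(U)$. Induction on $\nu$ completes the proof. ∎

Remark. The conditions in (c) are independent of each other. Add $\sum_{\nu=2}^rg_\nu(x)(-1)^{\nu-j}\binom\nu j$ to the Poisson probabilities, where the $g_\nu$ are small continuous functions with compact support in $(1,2)$. The $\nu$-th summand leaves the moments of order below $\nu$ unchanged and adds $\nu!\,g_\nu$ to $m_\nu$. Solving a triangular system, we can therefore perturb $m_2,\dots,m_r$ by arbitrary small continuous functions with compact support in $(1,2)$.

Our last theorem concerns the standing hypothesis (M$_k$).

**Theorem 5.** *For every $r\ge2$ there is a family on $J=\mathbf R$ satisfying (1.1), the span condition, and (M$_k$) for all $2\le k<r+1$, such that $m_2>0,m_3,\dots,m_r$ are constant and, for $f(x)=\cos\pi x$,*

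$$\limsup_{n\to\infty}n^r|D_{r,n}(f;0)-f(0)|=\infty .$$

Proof. Let $M$ be the density of a sum of $r+2$ independent variables uniform on $[-\frac12,\frac12]$. Its Fourier transform has zeros of order $r+2$ at the nonzero multiples of $2\pi$. By Poisson summation, $\{M(j-x)\}_j$ is therefore a distribution with mean $x$ whose central moments up to order $r+1$ do not depend on $x$. The characteristic function $\zeta_x$ of its centred version satisfies $\zeta_x(t)=\zeta_0(t)+O(|t|^{r+2})$, uniformly in $x$.

Let $\tau_N$ be the signed measure on $\mathbf Z$ with Fourier transform $(2\cos Nt-2)^r$. It is symmetric, has total variation $4^r$, and its moments of order below $2r$ vanish. Put $N_l:=4^{l^2}$ and $a_l:=lN_l^{-r-1}$ for $l\ge1$, so that $4^r\sum a_l<1$. Define probability measures

$$\mu:=\Big(1-4^r\sum_la_l\Big)\delta_0+\sum_la_l|\tau_{N_l}|,\qquad \mu_x:=\mu+\sum_la_l\cos\big(\sqrt{N_l}\,x\big)\tau_{N_l}.$$

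Let $\{p_{j1}(x)\}$ be the convolution of $\{M(j-x)\}$ with $\mu_x$. It satisfies (1.1), has two consecutive atoms, and has constant moments $m_2,\dots,m_r$. Since $\sum a_lN_l^k<\infty$ for $k<r+1$, condition (M$_k$) holds for these $k$, even uniformly on $\mathbf R$.

From now on $n=N_l$ and $l\to\infty$, and all estimates are uniform on $\mathbf R$. In the Fourier transform of $\mu_x-\mu$ at $t=\pi/n$, the term with index $l$ equals $(-4)^rln^{-r-1}\cos(\sqrt n\,x)$. The other terms contribute at most

$$\sum_{m<l}a_m\Big(\frac{\pi N_m}n\Big)^{2r}+4^r\sum_{m>l}a_m=o(n^{-r-1}),$$

where $r\ge2$ is used. Since $(\zeta_0\hat\mu)(\pi/n)=1+O(n^{-2})$, it follows that

$$\varphi_x(\pi/n)^n=b_n+(-4)^rln^{-r}\big(\cos(\sqrt n\,x)+o(1)\big),$$

where $b_n=1+O(1/n)$ does not depend on $x$. With $g(x):=e^{i\pi x}$ and $g_n(x):=g(x)\cos(\sqrt n\,x)$ this means

$$A_ng=(b_n-1)g+(-4)^rln^{-r}\big(g_n+o(1)\big).$$

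The absolute moments of order $5/2$ are bounded, so $\varphi_x\big((\pi\pm\sqrt n)/n\big)^n\to e^{-\sigma^2/2}$. Hence $A_ng_n=(e^{-\sigma^2/2}-1)g_n+o(1)$. As $A_n$ has norm at most 2 on bounded functions, iteration gives

$$n^rA_n^r(g;0)=(-4)^r\,l\,\Big\{\big(e^{-\sigma^2/2}-1\big)^{r-1}+o(1)\Big\}+O(1).$$

Taking real parts proves the theorem. ∎

Thus the bound $k\ge r+1$ in Theorems 1 and 4 is best possible for the class of all families. We do not claim that each individual family satisfying (0.3) has a moment of order $r+1$. Necessary conditions at the zeros of $\sigma^2$ are also left open.
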